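# Kronecker weights are asymptotically exact for instability analysis of Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei and Ogura proved that a continuous-time Markov jump linear system is not exponentially $p$th mean stable if a certain matrix, weighted through Kronecker products, is not Hurwitz stable. This paper establishes a converse. For every system and every positive integer $p$, the supremum of the spectral abscissas obtainable with weights of order $m$ converges to the $p$th moment Lyapunov exponent, at a polynomial rate. The weights therefore give a necessary and sufficient condition for stability. For $p=1$ and state dimension $n$, the error is $O(m^{-2/(n-1)}\log^2m)$, and we prove that the exponent $2/(n-1)$ is optimal. For odd $p$, we show that a system on the stability boundary can escape all weights of finite order. We also prove that diagonally dominant weights suffice for convergence, whereas skew-symmetric weights do not.

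## 1. Introduction

Mean stability is a central question in the theory of Markov jump linear systems. Feng et al. [1] characterized mean square stability by the Hurwitz stability of one matrix. A test of the same type decides $p$th mean stability when the system is positive [2] or $p$ is even [3]. For odd $p$, cancellations between sample paths can make this matrix Hurwitz stable although the system is not stable.

Ogura, Preciado and Jungers [4] counteracted such cancellations in discrete time by attaching matrix weights to the modes. Mei and Ogura [5] developed the idea in continuous time. They obtained a sufficient condition for instability, showed that it improves with the order of the weights, and proposed optimizing over skew-symmetric weights. In discrete time, other convergent approximations of moment growth rates are available, based on invariant convex bodies [6], convex optimization [7], long matrix products [8], and transfer operators [9].

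However, none of these works determines how much the Kronecker weights can detect. To our knowledge, it has remained open whether the bounds of [5] converge to the true growth rate, how large the weights must be, and whether skew-symmetry entails a loss.

In this paper, we prove convergence for all systems, with no positivity or irreducibility assumption. For $p=1$, we show that the worst-case order needed for accuracy $\varepsilon$ is $\varepsilon^{-(n-1)/2}$ up to logarithmic factors, and that skew-symmetric weights can miss exponential growth at every order. For odd $p\ge3$, we obtain polynomial upper and lower bounds whose exponents do not match.

The proofs adapt several known ideas. The extremal functions of Section 3.1 are continuous-time analogues of Protasov's invariant bodies and extremal norms [6, 10]. Partitions crossed by few hyperplanes were used to approximate zonoids by Matoušek [11], and spherical harmonics give lower bounds for that problem [12]. Nonnegative trigonometric polynomials serve as accurate clocks in the theory of matrix-exponential distributions [13, 14].

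Section 2 reviews the criterion of [5] and states the main results. Section 3 proves convergence, and Section 4 proves optimality. Section 5 compares two classes of weights for spectral optimization.

### 1.1. Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mu(A)$ for the largest real part of an eigenvalue of $A$, and $W\oplus A=W\otimes I+I\otimes A$. The letters $C,c$ denote positive constants that may change between occurrences.

The symmetric tensors in $(\mathbb R^n)^{\otimes p}$ form a space of dimension $n_p=\binom{n+p-1}{p}$. In its standard orthonormal basis, $x^{[p]}$ represents $x^{\otimes p}$, and $A_{[p]}$ represents the restriction of $A\oplus\dots\oplus A$. In particular, $\|A_{[p]}\|\le p\|A\|$.

For a seminorm $w$, let $K(w)=\{\xi:\xi^\top x\le w(x)\text{ for all }x\}$. This compact convex set has support function $w$. Hence $K(\sum_jc_jw_j)=\sum_jc_jK(w_j)$ for $c_j\ge0$.

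An operator $G$ on a finite-dimensional normed space is *dissipative* if $e^{tG}$ is a contraction for all $t\ge0$. By the Lie product formula, such operators form a convex cone. This cone contains $J-I$ for every contraction $J$. A real matrix $W$ is dissipative for the $\ell^1$ norm exactly when

$$
W_{kk}+\sum_{l\ne k}|W_{lk}|\le0\quad\text{for all }k. \tag{1}
$$

We then call $W$ *diagonally dominant*.

**Lemma 1.** *Let $A$ be an $n\times n$ matrix with $\|A\|\le b$, and let $g(t)=u^\top e^{tA}x$. There is $C=C(n,b)$ such that $|g'(0)|\le C\max_{[0,1]}|g|$ and, unless $g\equiv0$, the function $g$ has at most $C$ zeros in $[-3,3]$.*

*Proof.* By the Cayley–Hamilton theorem, $g^{(n)}=\sum_{l<n}c_lg^{(l)}$ with $|c_l|\le C$. The solutions of all such equations with $\sum_{l<n}|g^{(l)}(0)|=1$ form a compact subset of $C^1[0,1]$ that excludes zero. This gives the first claim.

If $g$ has $n$ zeros in an interval $I$ of length $\ell$, then each of $g,\dots,g^{(n-1)}$ vanishes somewhere in $I$. Thus $M=\max_{l<n}\max_I|g^{(l)}|$ satisfies $M\le C\ell M$. For $\ell<1/C$, this forces $g\equiv0$. ∎

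## 2. Instability analysis

### 2.1. Markov jump linear systems

Let $A_1,\dots,A_N\in\mathbb R^{n\times n}$, and let $r$ be a Markov process on $\{1,\dots,N\}$ with generator $Q=(q_{ij})$. We consider

$$
\Sigma:\ \frac{dx}{dt}=A_{r(t)}x .
$$

Its transition matrix is $\Phi(t)$, and $\mathbb E_i$ denotes expectation given $r(0)=i$.

**Definition 1.** The system $\Sigma$ is *exponentially $p$th mean stable* if there are $C,\beta>0$ with $\mathbb E_i\|\Phi(t)x\|^p\le Ce^{-\beta t}\|x\|^p$ for all $i$, $x$ and $t\ge0$.

The function $M(t)=\max_i\mathbb E_i\|\Phi(t)\|^p$ is submultiplicative. Therefore the *$p$th moment Lyapunov exponent*

$$
\lambda_p=\lim_{t\to\infty}t^{-1}\log M(t)
$$

exists, and $M(t)\ge e^{\lambda_pt}$. Definition 1 is equivalent to $\lambda_p<0$.

We call weights $W_1,\dots,W_N\in\mathbb R^{m\times m}$ *admissible* if the transition matrices of $dz/dt=W_{\sigma(t)}z$ are bounded uniformly over $t\ge0$ and all piecewise constant signals $\sigma$. Weights that are dissipative for a common norm are admissible. As in [5], put

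$$
\hat{\mathcal T}=Q^\top\otimes I+\operatorname{diag}\big((W_1\oplus A_1)_{[p]},\dots,(W_N\oplus A_N)_{[p]}\big),
$$

and let $\mathcal U_m$ be the supremum of $\mu(\hat{\mathcal T})$ over admissible weights of order $m$.

**Proposition 1** ([5, Theorem 1 and Proposition 4])**.** *If $\mu(\hat{\mathcal T})\ge0$ for some admissible weights, then $\Sigma$ is not exponentially $p$th mean stable. The sequence $\mathcal U_m$ is nondecreasing.*

The following interpretation will be useful. On $N$-tuples of homogeneous polynomials of degree $p$ in $\hat x\in\mathbb R^m\otimes\mathbb R^n$, the matrix $\hat{\mathcal T}^\top$ represents

$$
(\mathcal Lf)_i(\hat x)=\nabla f_i(\hat x)^\top(W_i\oplus A_i)\hat x+\sum_jq_{ij}f_j(\hat x). \tag{2}
$$

Let $\Psi(t)$ be the transition matrix of $dz/dt=W_{r(t)}z$. Then $\mathcal L$ is the generator of the process $(r,(\Psi\otimes\Phi)\hat x)$. So each eigenvalue $\zeta$ of $\hat{\mathcal T}$ comes with a nonzero tuple $f$ of complex polynomials such that

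$$
\mathbb E_i\big[f_{r(t)}\big((\Psi(t)\otimes\Phi(t))\hat x\big)\big]=e^{\zeta t}f_i(\hat x). \tag{3}
$$

For admissible weights, the left side is $O(M(t))$. Hence $\mathcal U_m\le\lambda_p$, which is the criterion of [5] in quantitative form.

### 2.2. Main result

Our main theorem shows that this bound is asymptotically exact.

**Theorem 1.** *Let $n\ge2$, let $p$ be a positive integer, and put $a=\max_i\max(\|A_i\|,|q_{ii}|)$. There is a constant $C$, depending only on $n$, $N$ and $p$, such that*

$$
0\le\lambda_p-\mathcal U_m\le Ca\,\frac{(\log m)^2}{m^{2/(n_p-1)}}\qquad\text{for all }m\ge2. \tag{4}
$$

**Corollary 1.** *The system $\Sigma$ is exponentially $p$th mean stable if and only if $\sup_m\mathcal U_m<0$. Moreover, $\lambda_p>0$ if and only if $\mu(\hat{\mathcal T})>0$ for some admissible weights.*

For even $p$ or $n=1$, the results of [2, 3] already give $\mathcal U_1=\lambda_p$. In every other case, the next example shows that no finite order need be exact.

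**Example 1.** Let $n\ge2$ and $N=n+1$. Take $q_{ij}=1/(4n)$ for $i\ne j$, and

$$
A_l=e_{l+1}e_l^\top-e_le_{l+1}^\top\quad(1\le l<n),\qquad A_n=e_1e_1^\top,\qquad A_N=0,
$$

where $e_l$ are the standard unit vectors. The system rotates, stretches one coordinate, or rests.

**Theorem 2.** *For the system of Example 1 and every odd $p$, there is $c=c(n,p)>0$ such that*

$$
\lambda_p-\mathcal U_m\ge\frac{c}{m^{p(p+1)/(n-1)}\log m}\qquad\text{for all }m\ge2 .
$$

For $p=1$, both theorems have the exponent $2/(n-1)$.

**Remark 1.** Replacing every $A_i$ by $A_i-sI$ lowers both $\lambda_p$ and $\mu(\hat{\mathcal T})$ by $ps$. Taking $s=\lambda_p/p$ in Example 1 gives a system that is not exponentially $p$th mean stable, although $\hat{\mathcal T}$ is Hurwitz stable for all admissible weights. Thus the literal converse of the criterion in Proposition 1 holds whenever $\lambda_p\ne0$, and for odd $p$ this exception cannot be removed.

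## 3. Proof

The idea is to let the weights follow the direction of $x(t)$ and output a linear functional that nearly attains an extremal norm at $x(t)$. Pairing $x(t)$ with this functional prevents cancellation. In Sections 3.1–3.3, constants depend only on $n$ unless stated otherwise.

### 3.1. Extremal functions

**Lemma 2.** *For each $p$, there are finite measures $\nu_i$ on the unit sphere, not all zero, such that $v_i(x)=\int|u^\top x|^p\,d\nu_i(u)$ satisfies*

$$
\mathbb E_i[v_{r(t)}(\Phi(t)x)]=e^{\lambda_pt}v_i(x)\qquad(t\ge0). \tag{5}
$$

*Proof.* For $\gamma>\lambda_p$, let

$$
v_i^\gamma(x)=\int_0^\infty e^{-\gamma s}\,\mathbb E_i\sum_{l=1}^n|e_l^\top\Phi(s)x|^p\,ds .
$$

This function has the required form, with a measure of mass $\int_0^\infty e^{-\gamma s}\mathbb E_i\sum_l\|\Phi(s)^\top e_l\|^pds$. Since $M(s)\ge e^{\lambda_ps}$, the sum of the $N$ masses is at least $n^{-p/2}/(\gamma-\lambda_p)$.

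By the Markov property, $v_i^\gamma(x)-e^{-\gamma t}\mathbb E_i[v^\gamma_{r(t)}(\Phi(t)x)]$ is the part of the defining integral over $[0,t]$. It stays bounded as $\gamma\downarrow\lambda_p$. Divide by the total mass and pass to a weakly convergent subsequence of the measures. Dominated convergence gives (5). ∎

Until Section 3.4, assume $p=1$ and $a\le1$, and write $\lambda=\lambda_1\in[-1,1]$. The $v_i$ are then seminorms. For $\kappa\ge5$, define a stochastic matrix and further seminorms by

$$
P=I+Q/\kappa,\qquad w_i=\sum_jP_{ij}v_j .
$$

**Lemma 3.** *With $C$ independent of $\kappa$, we have for $t\ge0$*

$$
w_i\le Cv_i,\qquad w_i(A_ix)\le Cw_i(x),\qquad e^{-Ct}v_i(x)\le v_i(e^{tA_i}x)\le e^{2t}v_i(x), \tag{6}
$$

$$
\frac d{dt}v_i(e^{tA_i}x)=(\lambda+\kappa)v_i(e^{tA_i}x)-\kappa w_i(e^{tA_i}x). \tag{7}
$$

*Proof.* Keeping only the path without jumps in (5) gives $v_i(e^{tA_i}x)\le e^{2t}v_i(x)$. Lemma 1, applied to $\xi^\top e^{tA_i}x$ for each $\xi\in K(v_i)$, then yields $v_i(A_ix)\le Cv_i(x)$.

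As $t\downarrow0$, the left side of (5) equals $v_i(e^{tA_i}x)+t\sum_jq_{ij}v_j(x)+o(t)$. This proves (7) for right derivatives, and hence for derivatives, since its right side is continuous.

The derivative in (7) has modulus at most $v_i(A_ie^{tA_i}x)\le Cv_i(e^{tA_i}x)$. This gives the lower exponential bound and $w_i\le Cv_i$. Finally, $w_i\ge P_{ii}v_i\ge v_i/2$ gives $w_i(A_ix)\le Cw_i(x)$. ∎

### 3.2. From trackers to weights

The next definition isolates what the weights must do within one mode.

**Definition 2.** Let $A$ be a matrix and $w$ a seminorm. Consider a finite-dimensional subspace $Z$ of a real space $L^1(\Omega)$, a dissipative operator $G$ on $Z$, and a measurable map $\xi:\Omega\to K(w)$. Put $Oz=\int_\Omega z\,\xi$. These data form a *$\delta$-tracker* for $(A,w)$ if, for every $x$, there is $z\in Z$ with $\|z\|_1\le1$ and

$$
\int_0^1\Big[w(e^{tA}x)-(e^{tA}x)^\top Oe^{tG}z\Big]dt\le\delta\,w(x). \tag{8}
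$$

The *dimension* of the tracker is $\dim Z$. The tracker is *discrete* if $\Omega$ is finite and $Z=\ell^1(\Omega)$.

Since $Oe^{tG}z\in K(w)$, the bracket in (8) lies between $0$ and $2w(e^{tA}x)$ for all $t\ge0$.

**Proposition 2.** *There is $C_0=C_0(n)$ with the following property. Let $0<\delta<1$, $\kappa=5+\log(1/\delta)$ and $\varepsilon=C_0\kappa^2\delta\le1$. If each $(A_i,w_i)$ has a $\delta$-tracker of dimension $m_i$, then some admissible weights of order $\sum_im_i$ satisfy $\mu(\hat{\mathcal T})\ge\lambda-2\varepsilon$. If the trackers are discrete, the weights can be chosen diagonally dominant.*

*Proof.* Index the tracker data by $i$, and let $B_i$ be the unit ball of $Z_i$. Put $\gamma=\lambda-\varepsilon\ge-2$, and define $\Xi_i:Z_i\to\mathbb R^n$ by

$$
\Xi_i=\kappa\int_0^\infty e^{-(\kappa+\gamma)t}e^{tA_i^\top}O_ie^{tG_i}\,dt .
$$

Integrating the derivative of the integrand shows that

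$$
A_i^\top\Xi_i+\Xi_iG_i-\kappa\Xi_i+\kappa O_i=\gamma\Xi_i. \tag{9}
$$

*Step 1: we show that $K(v_i)\subset\Xi_iB_i$.* By (7) and (6),

$$
\kappa\int_0^\infty e^{-(\kappa+\gamma)t}w_i(e^{tA_i}x)\,dt
=v_i(x)+\varepsilon\int_0^\infty e^{-(\kappa+\gamma)t}v_i(e^{tA_i}x)\,dt
\ge\Big(1+\frac{\varepsilon}{C\kappa}\Big)v_i(x).
$$

Choose $z\in B_i$ as in (8). The leftmost expression exceeds $x^\top\Xi_iz$ by at most

$$
\kappa\delta\,w_i(x)+C\kappa\,v_i(x)\int_1^\infty e^{-(\kappa-4)t}dt\le C\kappa\delta\,v_i(x).
$$

For $C_0$ large enough, we obtain $x^\top\Xi_iz\ge v_i(x)$. Thus the support function of the compact convex set $\Xi_iB_i$ dominates $v_i$, which proves the inclusion. In particular, some $\Xi_i$ is nonzero.

*Step 2: we connect the trackers.* By Step 1, $K(w_i)\subset\sum_jP_{ij}\Xi_jB_j$. A continuous surjection between compact metric spaces has a Borel right inverse. Hence there are measurable maps $b_{ij}:\Omega_i\to B_j$ with $\xi_i=\sum_jP_{ij}\Xi_jb_{ij}$. The operators $J_{ij}z=\int_{\Omega_i}z\,b_{ij}$ are contractions from $Z_i$ to $Z_j$, and

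$$
O_i=\sum_jP_{ij}\Xi_jJ_{ij}. \tag{10}
$$

*Step 3: we define the weights.* Give $Z=Z_1\times\dots\times Z_N$ the sum of the norms, and regard each $Z_i$ as a subspace. The map

$$
\Pi_iz=z_i+\sum_{j\ne i}J_{ji}z_j
$$

is a contractive projection onto $Z_i$. Let $H_i$ act as $G_i+\kappa P_{ii}(J_{ii}-I)$ on $Z_i$ and as zero on the other factors. For $L>0$, set

$$
W_i=H_i+L(\Pi_i-I).
$$

These operators are dissipative on $Z$, so they are admissible. For discrete trackers, the norm of $Z$ is an $\ell^1$ norm, and (1) holds.

Since $p=1$, the matrix $\hat{\mathcal T}^\top$ acts on tuples of linear maps $X_i:Z\to\mathbb R^n$ by

$$
(\hat{\mathcal T}^\top X)_i=A_i^\top X_i+X_iW_i+\sum_jq_{ij}X_j. \tag{11}
$$

Thus $\hat{\mathcal T}^\top=S+L(\Pi-I)$, where $\Pi$ is the projection $(\Pi X)_i=X_i\Pi_i$, and $S$ is (11) with $H_i$ in place of $W_i$.

Take $X_i=\Xi_i\Pi_i$, so that $\Pi X=X\ne0$. By (10) and (9), the restriction of $(SX)_i$ to $Z_i$ is

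$$
A_i^\top\Xi_i+\Xi_iG_i-\kappa\Xi_i+\kappa\sum_jP_{ij}\Xi_jJ_{ij}=\gamma\Xi_i .
$$

Therefore $\gamma$ is an eigenvalue of $S_0=\Pi S|_{\operatorname{ran}\Pi}$. In a basis adapted to $\operatorname{ran}\Pi$ and $\ker\Pi$, we see that

$$
L^{-\dim\ker\Pi}\det(\zeta I-\hat{\mathcal T}^\top)\longrightarrow\det(\zeta I-S_0)\qquad(L\to\infty),
$$

locally uniformly in $\zeta$. By Hurwitz's theorem on zeros, $\hat{\mathcal T}$ has an eigenvalue within $\varepsilon$ of $\gamma$ for large $L$. ∎

### 3.3. Construction of trackers

**Proposition 3.** *Let $w(x)=\int|u^\top x|\,d\nu_0(u)$ for a finite measure $\nu_0$ on the unit sphere of $\mathbb R^n$, and suppose that $w(Ax)\le b\,w(x)$ for all $x$. There is $C=C(n,b)$ such that, for every $0<h<1$, the pair $(A,w)$ has a $Ch^2$-tracker of dimension at most $Ch^{-(n-1)}$.*

We use the cutting theorem of Chazelle and Friedman [15]; see also [16, Section 6.5]. It states that, given $s$ hyperplanes in $\mathbb R^k$ and $1<\rho\le s$, the space can be subdivided into $O_k(\rho^k)$ cells whose interiors each meet at most $s/\rho$ of the hyperplanes. Each cell is an intersection of at most $k+1$ closed half-spaces. We need a version for measures.

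**Lemma 4.** *Let $\omega$ be an absolutely continuous probability measure on $\mathbb R^d$, and let $0<h<1$. Then $\mathbb R^d\setminus\{0\}$ is a union of at most $C(d)h^{-(d-1)}$ convex cones $\Gamma$, each excluding the origin and satisfying $\omega\{u:u^\perp\cap\Gamma\ne\emptyset\}\le h$.*

*Proof.* The case $d=1$ is trivial. Otherwise fix a facet $F$ of $[-1,1]^d$. Consider the $(d-1)$-dimensional polytopes $R$ obtained by intersecting $F$ with at most $d$ half-spaces. They have boundedly many vertices. Let $H(R)$ be the set of $u$ for which $u^\top x$ takes both strict signs on the vertices of $R$.

Each $H(R)$ is a Boolean combination of boundedly many half-spaces, so these sets form a class of finite VC dimension. By the uniform law of large numbers [17], there are arbitrarily large samples from $\omega$ whose empirical measure is within $h/2$ of $\omega$ on every $H(R)$.

Apply the cutting theorem with $\rho=2/h$ to the traces of the sampled hyperplanes on the affine hull of $F$. We obtain a cover of $F$ by $Ch^{-(d-1)}$ polytopes with $\omega(H(R))\le h$. If $u^\perp$ meets $R$ and $u\notin H(R)$, then $u$ is orthogonal to a vertex of $R$, and such $u$ form a null set. Take the cones over these polytopes, for all facets. ∎

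*Proof of Proposition 3.* Constants in this proof may also depend on $b$.

*Step 1: normalization.* If $w=0$, take $Z=\{0\}$. Otherwise, $\ker w$ is $A$-invariant and orthogonal to $\nu_0$-almost every $u$. We may therefore pass to the quotient by $\ker w$, of dimension $d\le n$. By John's theorem, we can choose coordinates in which $\|x\|\le w(x)\le\sqrt d\,\|x\|$. Then $\|A\|\le C$.

Averaging $w$ over the sphere shows that its representing measure on the sphere has mass at most $C$. After rescaling, $w(x)=\mathbb E|u_0^\top x|$ for a random vector with $\|u_0\|\le C$. Let $\nu$ be the law of $(u_0+h^2u_1)/(1+h^2)$, where $u_1$ is independent of $u_0$ and uniform in the unit ball. Then $\nu$ is absolutely continuous, is supported in a ball of radius $C$, and satisfies

$$
(1-2h^2)w(x)\le\int|u^\top x|\,d\nu(u)\le w(x). \tag{12}
$$

*Step 2: selection of orbits.* Let $\omega$ be the average of two measures: the standard Gaussian measure, and the law of $e^{\tau A^\top}u$, where $u\sim\nu$ and $\tau$ is independent and uniform on $[-4,4]$. Take the cones given by Lemma 4.

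For $y\ne0$, write $y(t)=e^{tA}y$ and $\bar y(t)=y(t)/\|y(t)\|$. Let $\mathcal C(y)$ be the set of cones met by the arc $y([0,1])$, and let $k(y)=|\mathcal C(y)|$. Choose a maximal set $Y$ of unit vectors for which the sets $\mathcal C(y)$ are pairwise disjoint. Then

$$
\sum_{y\in Y}k(y)\le Ch^{-(d-1)}. \tag{13}
$$

Fix $y\in Y$ and put $k=k(y)$. We claim that

$$
\nu\{u:u^\top y(t)=0\text{ for some }|t|\le3\}\le16kh,\qquad \max_{|t|\le3}\|\bar y'(t)\|\le Ckh. \tag{14}
$$

The vectors $u$ for which $u^\perp$ meets $y([0,1])$ have $\omega$-measure at most $kh$. If $u^\top y(t)=0$ with $|t|\le3$, then $(e^{\tau A^\top}u)^\perp$ meets this arc for every $\tau\in[t-1,t]$. This proves the first bound.

A Gaussian hyperplane separates two vectors at angle $\vartheta$ with probability $\vartheta/\pi$. Hence $\bar y([0,1])$ has diameter at most $2\pi kh$. The curve $\bar y$ solves $\bar y'=A\bar y-(\bar y^\top A\bar y)\bar y$, so $\|\bar y''\|\le C\|\bar y'\|$. Its speeds on $[-3,3]$ are therefore comparable, and $\|\bar y(t_1)-\bar y(0)\|\ge t_1\|\bar y'(0)\|/2$ for a small constant $t_1>0$. This proves the second bound.

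*Step 3: the tracker.* Let $\Omega=Y\times[-3,3)$, with Lebesgue measure on each interval. Let $Z$ consist of the functions $z$ such that each $z(y,\cdot)$ is a real trigonometric polynomial of period $6$ and degree at most $2k(y)$. By (13), $\dim Z\le Ch^{-(d-1)}$. The operator $G=-\partial/\partial s$ generates periodic translations, so it is dissipative. Define

$$
\xi(y,s)=\int\operatorname{sgn}(u^\top y(s))\,u\,d\nu(u).
$$

By (12), $\xi(y,s)\in K(w)$.

It suffices to verify (8) for a unit vector $x$. By maximality of $Y$, there are $y\in Y$ and $s_1,s_2\in[0,1]$ such that $x(s_1)$ and $y(s_2)$ lie in one cone $\Gamma$. Put $k=k(y)$ and $\varphi=s_2-s_1$. Let

$$
\chi(\eta)=c_k\left(\frac{\sin(k\pi\eta/6)}{\sin(\pi\eta/6)}\right)^4
$$

be the Jackson kernel, normalized by $\int_{-3}^3\chi=1$. It has degree $2k-2$. Since $c_k\le Ck^{-3}$, we have $\chi(\eta)\le C\min(k,k^{-3}\eta^{-4})$ on $[-3,3]$, and so

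$$
\int_{-3}^3(1+k|\eta|)^2\chi(\eta)\,d\eta\le C. \tag{15}
$$

Take $z(y,s)=\chi(s-\varphi)$, and let $z$ vanish on the other intervals. Then

$$
Oe^{tG}z=\int_{-3}^3\chi(\eta)\,\xi(y,s(t,\eta))\,d\eta,
$$

where $s(t,\eta)\in[-3,3)$ is congruent to $t+\varphi+\eta$ modulo $6$. For $t\in[0,1]$, we have $t+\varphi\in[-1,2]$, so no reduction occurs when $|\eta|<1$. Consequently $|s(t,\eta)-t-\varphi|\le5|\eta|$ in all cases.

*Step 4: the error.* Fix $\eta$ and abbreviate $s=s(t,\eta)$. Let $\mathcal D$ be the set of pairs $(u,t)$ with $t\in[0,1]$ and $(u^\top x(t))(u^\top y(s))\le0$. By (12),

$$
\int_0^1\big[w(x(t))-x(t)^\top\xi(y,s)\big]dt\le Ch^2+2\iint_{\mathcal D}|u^\top x(t)|\,d\nu\,dt. \tag{16}
$$

We bound the last integrand and the measure of $\mathcal D$ separately.

The Gaussian argument of Step 2 shows that $\Gamma$ has angular diameter at most $2\pi h$. Applying $e^{(t-s_1)A}$ to $x(s_1)$ and $y(s_2)$ gives $\|\bar x(t)-\bar y(t+\varphi)\|\le Ch$. Together with (14), this shows that on $\mathcal D$,

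$$
|u^\top x(t)|\le C\,|u^\top(\bar x(t)-\bar y(s))|\le Ch(1+k|\eta|).
$$

Every pair in $\mathcal D$ satisfies at least one of the following conditions.

- $(u^\top x(t))(u^\top y(t+\varphi))\le0$. Then $(e^{(t-s_1)A^\top}u)^\perp$ meets $\Gamma$. These pairs have measure at most $16h$.
- $(u^\top y(t+\varphi))(u^\top y(s))\le0$. Then $u^\top y(\cdot)$ has a zero in $[-3,3]$ within $5|\eta|$ of $t+\varphi$. For $\nu$-almost every $u$, this function has at most $C$ zeros there, by Lemma 1. By (14), these pairs have measure at most $Ckh|\eta|$.

Hence the right side of (16) is at most $Ch^2(1+k|\eta|)^2$. Integrating against $\chi$ and using (15) proves (8), since $w(x)\ge1$. ∎

### 3.4. Proof of Theorem 1

The first inequality in (4) was shown after (3). Zero weights give $\mathcal U_m\ge-(p+1)a$, because the spectral abscissa is at least the mean diagonal entry. Also $\lambda_p\le pa$. It therefore suffices to treat $a>0$ and large $m$. By rescaling time, we may assume $a=1$.

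First let $p=1$. By (6) and Proposition 3, each $(A_i,w_i)$ has a $\delta$-tracker of dimension at most $Ch^{-(n-1)}$, where $\delta=Ch^2$ and $C$ does not depend on $\kappa$. For small $h$, Proposition 2 gives admissible weights of order at most $CNh^{-(n-1)}$ with

$$
\lambda_1-\mu(\hat{\mathcal T})\le Ch^2\log^2(1/h).
$$

Choose $h=(CN/m)^{1/(n-1)}$ and use the monotonicity of $\mathcal U_m$.

For general $p$, apply this case to the matrices $(A_i)_{[p]}$, of order $n_p$ and norm at most $p$. Their transition matrix is the restriction of $\Phi(t)^{\otimes p}$ to symmetric tensors and has norm $\|\Phi(t)\|^p$. Their first moment exponent is thus $\lambda_p$. We obtain admissible weights $W_i$ of order $m-1$ for which the operator (11), with $(A_i)_{[p]}$ in place of $A_i$, has an eigenpair $(\zeta,X)$ satisfying

$$
\operatorname{Re}\zeta\ge\lambda_p-Cm^{-2/(n_p-1)}\log^2m .
$$

The weights $W_i'=\operatorname{diag}(0,W_i)$ are admissible and have order $m$. Write their state as $z'=(z_0,z)$, where $z_0$ is constant in time. The substitution $\hat x=z'\otimes x$ maps the homogeneous polynomials of degree $p$ in $\hat x$ onto those of bidegree $(p,p)$ in $(z',x)$. It intertwines the operator (2) for $W'$ with the generator of $(r,z',x)$.

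The latter has the eigenfunction $z_0^{p-1}(x^{[p]})^\top X_iz$, with eigenvalue $\zeta$. An eigenvalue of a quotient operator is an eigenvalue of the original operator. Hence $\mathcal U_m\ge\operatorname{Re}\zeta$. ∎

## 4. Optimality

This section proves Theorem 2. Nearly optimal weights must predict the sign of an inner product between a vector determined by the past and one determined by the future. Weights of small order can only produce predictions of small rank. Throughout this section, constants depend only on $n$ and $p$ unless stated otherwise.

**Lemma 5.** *On a product of two probability spaces, let $X$ depend only on the first coordinate and $U$ only on the second, both being uniform on the unit sphere of $\mathbb R^n$. Let $F(\omega_1,\omega_2)=\sum_{l=1}^R\phi_l(\omega_1)\psi_l(\omega_2)$ satisfy $|F|\le1$. Then*

$$
\mathbb E\big[|U^\top X|^p\,|\operatorname{sgn}(U^\top X)-F|\big]\ge cR^{-(p+1)/(n-1)}. \tag{17}
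$$

*Proof.* The integral operator with kernel $\operatorname{sgn}(U^\top X)$ has the same nonzero singular values as the operator with kernel $\operatorname{sgn}(u^\top x)$ on the sphere. By the Funk–Hecke formula, the latter multiplies spherical harmonics of odd degree $l$ by a number of modulus

$$
\frac{\Gamma(n/2)\,\Gamma(l/2)}{\pi\,\Gamma((l+n)/2)}\ge c\,l^{-n/2};
$$

see [18]. The odd harmonics of degree at most $k$ span a space of dimension at least $ck^{n-1}$. Thus at least $2R$ singular values exceed $cR^{-n/(2n-2)}$. The Eckart–Young theorem gives

$$
\mathbb E|\operatorname{sgn}(U^\top X)-F|^2\ge cR^{-1/(n-1)}.
$$

Denote the left side of (17) by $\Delta$. Since $\mathbb P(|U^\top X|\le\tau)\le C\tau$, the last expectation is at most $C\tau+2\tau^{-p}\Delta$. Take $\tau$ to be a small multiple of $R^{-1/(n-1)}$. ∎

**Lemma 6.** *In Example 1, there are $t_0,c>0$ and a probability law $\mathbb H$ on mode paths over $[0,t_0]$, beginning and ending in mode $N$, such that $\mathbb P_N\ge c\,\mathbb H$ and $\Phi(t_0)$ is Haar distributed on $SO(n)$ under $\mathbb H$.*

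*Proof.* In spherical coordinates, $e^{\theta_{n-1}A_{n-1}}\cdots e^{\theta_1A_1}e_1$ is uniform on the sphere for suitable independent angles in $[0,2\pi]$ with bounded densities. Multiplying this rotation on the right by an independent Haar rotation fixing $e_1$ gives a Haar rotation. By induction, a Haar rotation is a product of $L=n(n-1)/2$ factors $e^{\theta A_l}$, with a fixed sequence of indices $l<n$ and independent angles of this kind.

Run these modes for the corresponding durations. Precede each by an independent uniform time in $[0,1]$ spent in mode $N$, and finish in mode $N$ until $t_0=(2\pi+1)L$. This defines $\mathbb H$, under which the $2L$ holding times have a bounded joint density. Under $\mathbb P_N$, the same paths have the constant density $(4n)^{-2L}e^{-t_0/4}$. ∎

*Proof of Theorem 2.* Write $\lambda=\lambda_p$.

*Step 1: properties of the example.* The path that remains in mode $n$ shows that $\lambda\ge p-1/4$. The two largest singular values of $\Phi(t)$ satisfy $s_1\le e^t$ and $s_1s_2\le e^t$, so $s_2\le e^{t/2}$. Consequently,

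$$
s_1^{p-1}s_2\le e^{(\lambda-1/4)t}. \tag{18}
$$

The functions of Lemma 2 satisfy

$$
c\|x\|^p\le v_i(x)\le C\|x\|^p. \tag{19}
$$

Indeed, some $v_j$ is nonzero, so (5) for small $t$ shows that $v_N$ is nonzero. Lemma 6 and (5) then give the lower bound for $v_N$. It extends to every mode by (5), because $\mathbb P_i(r(1)=N)>0$ and $\|\Phi(t)x\|\ge\|x\|$.

*Step 2: normalization of an eigenfunction.* Take admissible weights of order $m$ and an eigenvalue $\zeta$ of $\hat{\mathcal T}$, with $f$ as in (3). Put $\varepsilon=\lambda-\operatorname{Re}\zeta\ge0$. We must bound $\varepsilon$ from below, and may assume $\varepsilon<1/4$.

The $f_i$ cannot all vanish on the product vectors $z\otimes x$. Otherwise, replace $\Phi(t)$ in (3) by its best rank-one approximation, which turns the argument of $f_{r(t)}$ into a product vector. By (18), the left side of (3) would then be $O(e^{(\lambda-1/4)t})$, with a constant depending on $W$, $f$ and $\hat x$. This contradicts $\varepsilon<1/4$.

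Let $B$ be the set of $z\in\mathbb R^m$ whose trajectories under all switching signals stay in the Euclidean unit ball. This set is compact and invariant, and it has nonempty interior by admissibility. Multiplying $f$ by a complex scalar, we can arrange that

$$
|f_i(z\otimes x)|\le v_i(x)\quad\text{for all }i,\ z\in B,\ x\in\mathbb R^n,
$$

and that $f_{i_0}(z_0\otimes x_0)=v_{i_0}(x_0)$ for some $i_0$, some $z_0\in B$ and some unit vector $x_0$.

Let $T\ge1$ and $t_*=1+2t_0+T$. Define

$$
g_i=\operatorname{Re}\big(e^{-\mathrm it_*\operatorname{Im}\zeta}f_i\big),\qquad D_i(z,x)=v_i(x)-g_i(z\otimes x).
$$

Then $D_i\ge0$ on $B\times\mathbb R^n$. By (3) and (5),

$$
\mathbb E_{i_0}D_{r(t_*)}(\Psi(t_*)z_0,\Phi(t_*)x_0)=e^{\lambda t_*}(1-e^{-\varepsilon t_*})v_{i_0}(x_0)\le C\varepsilon Te^{\lambda T}.
$$

*Step 3: separation of past and future.* Restrict this expectation to $\{r(1)=N\}$. There is a realization $(z_1,x_1)$ of the state at time $1$ whose conditional expectation is at most $C\varepsilon Te^{\lambda T}$. Here $z_1\in B$ and $\|x_1\|\ge1$, so by homogeneity we may take $\|x_1\|=1$.

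Applying Lemma 6 to the next two intervals of length $t_0$, we obtain

$$
\mathbb E\,D_j(\Psi\Psi''\Psi'z_1,\ \Phi R''R'x_1)\le C\varepsilon Te^{\lambda T}. \tag{20}
$$

Here $(\Psi',R')$ and $(\Psi'',R'')$ are the transition matrices along two paths of law $\mathbb H$. The triple $(\Psi,\Phi,j)$ has the law of $(\Psi(T),\Phi(T),r(T))$ under $\mathbb P_N$. The three paths are independent.

Let $\alpha\beta^\top$ be a measurably chosen best rank-one approximation of $\Phi$, with $\|\beta\|=1$. For $z\in B$, the polynomial $g_j(z\otimes\cdot)$ has degree $p$ in $n$ variables and is bounded by $C$ on the sphere. Hence $D_j(z,\cdot)$ has Lipschitz constant at most $C\rho^{p-1}$ on the ball of radius $\rho$, independently of the weights. By (18), replacing $\Phi$ with $\alpha\beta^\top$ changes the left side of (20) by at most $Ce^{(\lambda-1/4)T}$.

Put

$$
X=R'x_1,\qquad U=R''^\top\beta,\qquad F=\frac{g_j\big((\Psi\Psi''\Psi'z_1)\otimes\alpha\big)}{v_j(\alpha)}\in[-1,1].
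$$

Since $p$ is odd, the resulting inequality reads

$$
\mathbb E\big[v_j(\alpha)\,|U^\top X|^p\,|\operatorname{sgn}(U^\top X)-F|\big]\le C(\varepsilon T+e^{-T/4})e^{\lambda T}. \tag{21}
$$

*Step 4: the rank bound.* By (19) and (5),

$$
\mathbb E\,v_j(\alpha)\ge c\,\mathbb E\|\Phi\|^p\ge c\,\mathbb E\,v_j(\Phi e_1)\ge ce^{\lambda T}.
$$

Reweight the law of the third path by $v_j(\alpha)/\mathbb E\,v_j(\alpha)$. The vector $X$ is uniform and depends only on the first path. The vector $U$ depends only on the other two, and it remains uniform because $R''$ is independent of the third.

Furthermore, $F$ is a homogeneous polynomial of degree $p$ in $\Psi'z_1\in\mathbb R^m$, with coefficients determined by the second and third paths. Lemma 5 thus applies with $R=m^p$, and (21) yields

$$
\varepsilon T+e^{-T/4}\ge c\,m^{-p(p+1)/(n-1)}.
$$

Choosing $T$ to be a sufficiently large multiple of $\log m$ completes the proof. ∎

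## 5. Spectral optimization

To optimize $\mu(\hat{\mathcal T})$, one needs a class of weights whose admissibility is easy to verify. Mei and Ogura [5] use skew-symmetric weights, and we denote the resulting supremum at order $m$ by $\mathcal V_m$. Let $\mathcal W_m$ be the supremum over diagonally dominant weights, which form a polyhedral cone by (1). Both quantities are at most $\mathcal U_m$.

**Proposition 4.**

1. *For every system and every $p$, we have $\sup_m\mathcal W_m=\lambda_p$.*
2. *For $p=1$, we have $\sup_m\mathcal V_m=\mathcal V_{2Nn}$.*

*Proof.* (1) The passage from $p=1$ to general $p$ in Section 3.4 preserves diagonal dominance. By Proposition 2, it is therefore enough to construct discrete $\delta$-trackers for every $\delta>0$.

Normalize $(A,w)$ as in Step 1 of the proof of Proposition 3. Let $Y$ be a finite $h$-net of the unit sphere, and let $\Omega=Y\times\{0,\dots,2k\}$. Let $G$ be the forward generator of the chain that increases the second coordinate by one at rate $k$ until it reaches $2k$. Choose $\xi(y,l)\in K(w)$ with $\xi(y,l)^\top y(l/k)=w(y(l/k))$.

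Given a unit vector $x$, start the chain at $(y,0)$ with $\|x-y\|\le h$. For $t\le1$,

$$
w(x(t))-x(t)^\top\xi(y,l)\le2w\big(x(t)-y(l/k)\big)\le C(h+|t-l/k|).
$$

At time $t$, the counter $l$ is the minimum of $2k$ and a Poisson variable of mean $kt$. Hence $\mathbb E|t-l/k|\le k^{-1/2}$, and (8) holds for small $h$ and large $k$.

(2) Smaller weights can be padded with zeros, so let $m\ge2Nn$. Take an eigenpair $(\zeta,X)$ of (11), with $X_i\in\mathbb C^{n\times m}$. Choose a real $m\times2Nn$ matrix $V$ with orthonormal columns whose range contains the real and imaginary parts of all columns of all $X_i^\top$. Then $X_i=X_iVV^\top$. Multiplying the eigenvalue equation on the right by $V$ gives

$$
A_i^\top(X_iV)+(X_iV)(V^\top W_iV)+\sum_jq_{ij}X_jV=\zeta X_iV .
$$

Thus the skew-symmetric weights $V^\top W_iV$, of order $2Nn$, produce the same eigenvalue. ∎

The behaviour of skew-symmetric weights is reminiscent of the structured singular value, for which matrix-valued uncertainties of unrestricted size recover exactly a quadratic scaling bound [19].

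**Example 2.** Take $p=1$ in Example 1, which for $n=2$ is a planar system with three modes. By Theorem 2, we can choose $s$ with $\mathcal U_{2Nn}<s<\lambda_1$. Replace every $A_i$ by $A_i-sI$. The mean of the new system's state norm grows exponentially. By Proposition 4, $\hat{\mathcal T}$ is nevertheless Hurwitz stable for all skew-symmetric weights of all orders, while some diagonally dominant weights certify the instability.

## 6. Conclusion

The Kronecker weights of Mei and Ogura recover the $p$th moment Lyapunov exponent of every continuous-time Markov jump linear system. Their instability criterion is therefore necessary as well as sufficient away from the stability boundary, and for odd $p$ it can fail on the boundary. For $p=1$, the worst-case error at order $m$ is $m^{-2/(n-1)}$ up to logarithmic factors. Convergence survives the restriction to diagonally dominant weights, but not the restriction to skew-symmetric ones.

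Two questions remain. The optimal exponent for odd $p\ge3$ is not determined here. Also, our weights are built from extremal functions, so the results bound the size of a certificate without giving an efficient method for finding it.
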